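\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}

\title{A Sharp Geometric Kolmogorov-Arnold Superposition Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kolmogorov Superposition Theorem (KST) writes every continuous function on a cube exactly in terms of univariate functions and addition. Its geometric version, due to Alesiani et al., writes an $O(n)$-invariant function of $m$ vectors with $2mn+1$ outer terms and $(2mn+1)mn$ inner evaluations on scalar products. However, it requires $n$ designated vectors to span $\R^n$. We remove this condition and lower both counts. With $D=mn-\binom n2$, we represent every continuous $O(n)$-invariant or Lorentz-invariant function, on all configurations with bounded scalar products, with $2D+1$ outer terms and $\frac32D(D+1)$ inner evaluations. No term reads more than $D$ scalar products. For inner functions that do not depend on the target, both $2D+1$ and $D$ are optimal. For $D>5$, our number of inner evaluations is below a lower bound that we prove for every superposition of the earlier features. We also attain the optimal number of terms under permutation symmetry, and answer two universality questions left open in the earlier work.
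\end{abstract}

\section{Introduction}
Kolmogorov-Arnold Networks (KANs) \cite{kan} are built from learnable univariate functions. They are motivated by the KST \cite{kolmogorov}, which gives an exact representation whose size depends only on the number of variables. Functions in physics and chemistry are usually invariant under rotations, Lorentz transformations or relabelling of particles. It is natural to ask how small an exact representation of such a function can be.

Alesiani, Maruyama, Christiansen and Zaverkin \cite{gkst} apply the KST to scalar products of the $m$ input vectors. Using all scalar products costs order $m^4$ inner evaluations. Their main result reduces this to order $m^2n^2$ by using $n$ of the inputs as a frame, and it fails where that frame degenerates. Every fixed frame degenerates somewhere, and for a planar molecule in $\R^3$ all frames do. We give different terms of the superposition different frames, and show that the redundancy already present in Kolmogorov's construction absorbs their failures.

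The paper makes the following contributions.
\begin{itemize}
\item We prove a geometric KST with no spanning condition, for every signature (Theorem~\ref{th:main}). It has $2D+1$ terms, and it lowers the leading order of the number of inner evaluations from $2m^2n^2$ to $\frac32m^2n^2$.
\item We show that neither the number of terms nor the length of the longest inner sum can be reduced. We also show that the features of \cite{gkst} require at least $D(2D-1)$ inner evaluations (Theorem~\ref{th:lower}).
\item Two permutation-invariant formulas are proposed in \cite[Appendix A]{gkst}, with their universality left open. We prove that the first is universal (Theorem~\ref{th:perm}). The second is not, and we replace it by a universal formula with $2D+1$ terms (Theorem~\ref{th:joint}).
\item We extend the representation to equivariant functions and to all compact linear groups (Corollaries~\ref{cor:eq} and~\ref{cor:compact}).
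\end{itemize}
Table~\ref{tab} compares the formulas. All proofs are in the supplementary material.

\section{Related Works}
\paragraph{Symmetry preserving representations}
Villar et al.\ \cite{villar} model invariant and equivariant functions through scalar products. Dym and Gortler \cite{dg} show that on a $d$-dimensional semialgebraic set, $2d+1$ random members of a separating polynomial family separate all orbits, while $d+1$ suffice for generic separation. Our count of generic features in Lemma~\ref{lem:demand} follows their argument. For rotations combined with permutations, generic separation is studied in \cite{galois} and complete invariants in \cite{hordan,degree}. We borrow from \cite{hordan} the idea of describing a cloud relative to every tuple of its own points. These works leave a multivariate function to be applied to the invariants.

\paragraph{KAN architectures}
The closest work is \cite{gkst}, recalled in Section~\ref{sec:back}. Elbaz et al.\ \cite{fskan} construct permutation-equivariant KANs by sharing functions, and study their expressivity in the sense of approximation. The exact formulas for sets in \cite{deepsets,amir} have a multivariate outer function.

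\paragraph{Theoretical work on superpositions}
Lorentz \cite{lorentz} and Sprecher \cite{sprecher} reduced the number of distinct functions in the KST, though not the number of evaluations. Ostrand \cite{ostrand} extended the theorem to compact metric spaces. Sternfeld \cite{sternfeld} and Kaufman \cite{kaufman} proved the obstructions behind our lower bounds. Our proof uses the covering principle of Kolmogorov and Ostrand, that each point should be served by $d+1$ of $2d+1$ terms, and the Baire category method of Hedberg and Kahane \cite{hedberg,kahane}. We add two things: features that fail to separate points on exceptional sets, and inner sums of decreasing length. Our frames are in general position by the Wronskian argument of Eisenbud and Harris \cite{eh}. For indefinite signatures we use minimal vectors \cite{kn,rs}.

\section{Background}\label{sec:back}
\paragraph{Equivariance and invariance}
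Fix $m\ge n\ge1$ and a signature $(a,b)$ with $a+b=n$. Put $\Lambda=\mathrm{diag}(I_a,-I_b)$ and $\ip xy=x^T\Lambda y$. The group $O(a,b)$ preserving this product includes $O(n)$ and the Lorentz group as special cases. A configuration is a matrix $X\in\R^{m\times n}$ with rows $x_1^T,\dots,x_m^T$, and its Gram matrix is $G(X)=X\Lambda X^T$. A function on $\R^{m\times n}$ is \emph{invariant} if $f(gx_1,\dots,gx_m)=f(X)$ for all $g$ in the group, and \emph{equivariant} if $f(gx_1,\dots,gx_m)=gf(X)$. For an arbitrary $R>0$ we write
\[
\Omega=\{X:\ |\ip{x_i}{x_j}|\le R\text{ for all }i,j\},\qquad D=mn-\tbinom n2 .
\]
Every compact set of configurations lies in $\Omega$ for some $R$.

\paragraph{Kolmogorov superposition theorem (KST)}
There are continuous $\phi_{qp}$ such that every continuous $f$ on $[0,1]^d$ is
\[
f(t)=\sum_{q=1}^{2d+1}\psi_q\Big(\sum_{p=1}^d\phi_{qp}(t_p)\Big)
\]
with continuous $\psi_q$. We call the outer summands \emph{terms} and the arguments of the inner functions \emph{features}. The length of an inner sum is its \emph{width}. The number of \emph{inner evaluations} is the sum of the widths, here $d(2d+1)$. In every formula of this paper, only the outer functions depend on $f$.

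\paragraph{Geometric KST}
Corollary 4.1 of \cite{gkst} represents continuous $O(n)$-invariant functions as
\begin{equation}\label{eq:old}
f(X)=\sum_{q=1}^{2mn+1}\psi_q\Big(\sum_{i=1}^m\sum_{j=1}^n\phi_{qij}(\ip{x_i}{x_j})\Big)
\end{equation}
on compact sets where $x_1,\dots,x_n$ span $\R^n$. For $m>n$ this condition cannot be dropped. All the features vanish when $x_1=\dots=x_n=0$, so they do not determine $\ip{x_m}{x_m}$.

One can avoid the condition by first taking the $2D+1$ separating features that \cite{dg} provides on the set of Gram matrices, and then applying the KST. This costs about $8D^2$ inner evaluations. Any continuous separating family has at least $D$ members, so no such two-step argument can cost less than $D(2D+1)$.

\paragraph{Ostrand superposition theorem}
On a compact metric space of dimension $d$ there are continuous $\Phi_1,\dots,\Phi_{2d+1}$ such that every continuous function is $\sum_q\psi_q\circ\Phi_q$ \cite{ostrand}. On the space of Gram matrices this gives $2D+1$ terms, but the $\Phi_q$ are unstructured multivariate functions.

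\begin{table}[t]
\centering\small
\caption{Exact superposition formulas for invariant functions of $m$ vectors in $\R^n$, with $D=mn-\binom n2$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Version & Terms & Largest width & Inner evaluations & Spanning condition\\
\midrule
\cite{gkst}, all scalar products & $2m^2+1$ & $m^2$ & $(2m^2+1)m^2$ & no\\
\cite{gkst}, formula \eqref{eq:old} & $2mn+1$ & $mn$ & $(2mn+1)mn$ & yes\\
\eqref{eq:old} without repeated features & $2D+1$ & $D$ & $(2D+1)D$ & yes\\
\cite{dg} followed by the KST & $4D+3$ & $2D+1$ & $(4D+3)(2D+1)$ & no\\
\midrule
\textbf{This work}, \eqref{eq:v1} & $2D+1$ & $D$ & $(2D+1)D$ & no\\
\textbf{This work}, \eqref{eq:v2} & $2D+1$ & $D$ & $\frac32D(D+1)$ & no\\
Lower bound ($D\ge2$) & $2D+1$ & $D$ & & \\
\bottomrule
\end{tabular}
\end{table}

\section{Sharp Geometric Kolmogorov Superposition Theorem}\label{sec:main}
We regard the inputs as the coefficients of the curve $x(t)=\sum_kt^{k-1}x_k$. The $q$-th term reads the Taylor coefficients of this curve at $t=q$,
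\[
y^q_i=\sum_{k=i}^m\binom{k-1}{i-1}q^{k-i}x_k\qquad(1\le i\le m),
\]
and uses the first $n$ of them as its frame. Let $u_{q1},\dots,u_{qD}$ list the $D$ scalar products
\begin{equation}\label{eq:feat}
\ip{y^q_i}{y^q_j},\qquad 1\le j\le n,\quad j\le i\le m .
\end{equation}

\begin{tcolorbox}[title={$O(n)$ and Lorentz invariance}]
\begin{theorem}\label{th:main}
\textup{(v1)} There are continuous $\phi_1,\dots,\phi_{2D+1}:\R\to\R$ such that, for every continuous $O(a,b)$-invariant $f$, there is a continuous $\psi:\R\to\R$ with
\begin{equation}\label{eq:v1}
f(X)=\sum_{q=1}^{2D+1}\psi\Big(\sum_{p=1}^D2^p\phi_q(u_{qp})\Big)\qquad\text{for all }X\in\Omega .
\end{equation}
\textup{(v2)} There are continuous $\phi_1,\dots,\phi_{2D+1}$, and linear combinations $z_{qp}$ of $x_1,\dots,x_m$ with constant coefficients, such that for every such $f$ there is a continuous $\psi$ with
\begin{equation}\label{eq:v2}
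f(X)=\sum_{q=1}^{D+1}\psi\Big(\sum_{p=1}^D2^p\phi_q(u_{qp})\Big)
+\sum_{q=D+2}^{2D+1}\psi\Big(\sum_{p=1}^{2D+2-q}2^p\phi_q(\ip{z_{qp}}{z_{qp}})\Big)
\end{equation}
for all $X\in\Omega$. This formula has $\frac32D(D+1)$ inner evaluations.
\end{theorem}
\end{tcolorbox}

The idea is as follows. In Kolmogorov's construction each term is useless near a grid of hypersurfaces. The proof works because no point is near $D+1$ of these grids. The features \eqref{eq:feat} determine the Gram matrix among those matrices for which the $q$-th frame loses no rank. The sets where the frames do lose rank intersect no more than hypersurfaces in general position. We can therefore treat each of them as part of the corresponding grid, which gives (v1).

For (v2), we choose the terms one after another. Term $D+1+j$ is needed only at points where $j$ earlier terms have failed. These points lie near a set of dimension $D-j$, and $D-j+1$ generic features separate that set apart from a smaller one.

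\paragraph{Optimality}
For $D\ge2$, fewer than $2D+1$ terms never suffice, even with arbitrary continuous functions of $X$ in place of the inner sums. If the features are $C^1$, some term must have width at least $D$. For $D\ge3$, a superposition of the features in \eqref{eq:old} needs $D(2D-1)$ inner evaluations, which exceeds the count in \eqref{eq:v2} when $D>5$. These statements form Theorem~\ref{th:lower}.

\paragraph{Equivariant $O(n)$ functions}
Every continuous equivariant function equals $\sum_kc_k(X)\hat x_k$ on $\Omega$, where the $\hat x_k$ are the whitened inputs and each $c_k$ has the form \eqref{eq:v2} (Corollary~\ref{cor:eq}).

\paragraph{Translation and permutation symmetry}
For translation invariance and $m>n$, apply Theorem~\ref{th:main} to the $m-1$ vectors $x_i-x_m$. Symmetric functions of $m$ scalars are represented with $2m+1$ terms, each with one shared inner function (Theorem~\ref{th:perm}). For $O(a,b)\times S_m$ we keep $2D+1$ terms and one shared inner function per term, and pool through two fixed exponentials (Theorem~\ref{th:joint}).

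\section{Size of the Resulting Networks}
Formula \eqref{eq:v2} is a two-layer KAN preceded by a fixed linear mixing of the particles and by scalar products. It is invariant for every choice of the univariate functions and mixing coefficients.

For an $E(3)$-invariant energy of $m\ge4$ atoms, the dimension is $3m-6$ and the hidden layer has $6m-11$ units. Aspirin has $21$ atoms, hence $20$ difference vectors, and \eqref{eq:v2} has $115$ units and $4{,}959$ inner evaluations. On the same vectors, the conditional formula \eqref{eq:old} has $7{,}260$ inner evaluations. The unconditional formulas obtained from \cite{dg} and \cite{gkst} have $26{,}565$ and $320{,}400$.

\section{Conclusions}
Degenerate configurations cost nothing in an exact invariant superposition. The optimal number of terms is $2D+1$ and the optimal largest width is $D$, as for a cube of dimension $D$. Varying the features between terms also saves asymptotically a quarter of the inner evaluations. We do not know whether $\frac32D(D+1)$ is the smallest possible total. The inner functions, and the coefficients of the $z_{qp}$, come from a category argument. We claim no regularity beyond continuity, and nothing about training.

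\newpage
\appendix
\section*{Supplementary Material}

\section{Main theorems for invariant and equivariant functions}
We begin with three facts. We set $\dim\emptyset=-\infty$, so a negative bound on a dimension means that the set is empty. In (F1) and (F2), $g:A\to\R^M$ is a continuous semialgebraic map. Both follow from Hardt's triviality theorem \cite[\S2.8 and \S9.3]{bcr}.
\begin{itemize}
\item[(F1)] We have $\dim g(A)\le\dim A$. Also $\dim g^{-1}(c)\le\dim A-M$ for all $c$ outside a semialgebraic set of dimension less than $M$.
\item[(F2)] If every fibre of $g$ has dimension at most $e$, then $\dim A\le\dim g(A)+e$.
\item[(F3)] If $c\ne c'$ in $\R^s$, then $\sum_p2^p\phi(c_p)\ne\sum_p2^p\phi(c'_p)$ for some continuous $\phi$.
\end{itemize}
For (F3), pick $p$ with $c_p\ne c'_p$. Let $\phi$ be $1$ at $c_p$ and $0$ at every other number occurring in $c$ or $c'$.

\subsection{Superposition with exceptional sets}
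Let $K\subset\R^N$ be a compact semialgebraic set with $\dim K\le d$. Let $\Gamma$ be a finite group of linear isometries preserving $K$. Put $Q=2d+1$ and fix $0\le Q_0\le Q$. For $1\le q\le Q$ we consider
\begin{equation}\label{eq:Phi}
\Phi_q(x)=P_q\big(\phi_q(u_{q1}(x)),\dots,\phi_q(u_{qs_q}(x))\big),
\end{equation}
where the continuous function $\phi_q$ is to be chosen. There are two kinds of terms.

A term $q\le Q_0$ is \emph{prescribed}. We are given polynomials $u_{qp}$, a real analytic $P_q:\R^{s_q}\to\R$, and a semialgebraic exceptional set $B_q\subset K$. Write $B_S=\bigcap_{q\in S}B_q$ and $B_\emptyset=K$. We assume:
\begin{itemize}
\item[(H1)] $\Phi_q$ is $\Gamma$-invariant for every $\phi_q$. If $x,y\in K\setminus B_q$ lie in different orbits, then $\Phi_q(x)\ne\Phi_q(y)$ for some $\phi_q$.
\item[(H2)] $\dim B_S\le d-|S|$ for every $S\subset\{1,\dots,Q_0\}$.
\end{itemize}

A term $q>Q_0$ is \emph{free}. It has
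\[
s_q=\min(d+1,\,2d+2-q),\qquad P_q(z)=\sum_p2^pz_p,\qquad u_{qp}(x)=\ell(w_{qp},x),
\]
where $\ell$ is a given polynomial on $\R^M\times\R^N$ and the $w_{qp}\in[-1,1]^M$ are to be chosen. If there are free terms, we assume:
\begin{itemize}
\item[(H3)] $\Gamma$ is trivial, and the polynomials $\ell(\cdot,x)$ and $\ell(\cdot,y)$ differ whenever $x\ne y$ in $K$.
\end{itemize}

\begin{tcolorbox}[title={General superposition theorem}]
\begin{theorem}\label{th:general}
Under these assumptions, the $\phi_q$ and $w_{qp}$ can be chosen so that every $\Gamma$-invariant $f\in C(K)$ equals $\sum_{q=1}^{2d+1}\psi_q\circ\Phi_q$ for some continuous $\psi_q:\R\to\R$.
\end{theorem}
\end{tcolorbox}

Let $J$ be a compact interval whose interior contains all possible values of the features on $K$. The parameter space of term $q$ is $\Xi_q=C(J)$ if the term is prescribed, and $\Xi_q=[-1,1]^{Ms_q}\times C(J)$ if it is free. It is a complete metric space, and $\Phi_q\in C(K)$ depends continuously on the parameter.

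Fix disjoint, $\Gamma$-invariant, compact semialgebraic sets $A^+,A^-\subset K$. Let $A=A^+\cup A^-$, and let $\sigma=\pm1$ on $A^\pm$. Given parameters and continuous functions $h_i:\R\to[-1,1]$ for $q\le i\le Q$, define their \emph{score} by
\[
g=\sum_{i=q}^{Q}\frac{1+\sigma\cdot(h_i\circ\Phi_i)}2\ \in C(A).
\]
Each summand takes values in $[0,1]$.

For $1\le q\le Q+1$, a \emph{demand at stage $q$} is a chain of compact semialgebraic sets $A\supset Z_1\supset\dots\supset Z_{d+1}$ such that
\begin{equation}\label{eq:demand}
\dim(Z_t\cap B_S)\le 2d+2-q-t-|S|\qquad\text{for all $t$ and all }S\subset\{q,\dots,Q_0\}.
\end{equation}
When $q>Q_0$, only $S=\emptyset$ occurs. One should think of $Z_t$ as the set of points that still need a score of $t$.

\begin{lemma}\label{lem:demand}
Let $(Z_t)$ be a demand at stage $q$, let $\epsilon>0$, and let $\cO_i\subset\Xi_i$ be nonempty open sets for $q\le i\le Q$. Then there are parameters in the $\cO_i$, and functions $h_i$, whose score exceeds $t-\epsilon$ on $Z_t$ for every $t$.
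\end{lemma}

\begin{proof}
We use downward induction on $q$. For $q=Q+1$, condition \eqref{eq:demand} says that every $Z_t$ is empty. Now let $q\le Q$ and write $s=s_q$. It suffices to obtain a score above $t-3\epsilon$.

\medskip\noindent\emph{Step 1: the features.} We fix the features of term $q$ and a semialgebraic set $B\subset Z_1$ with two properties:
\begin{itemize}
\item[(i)] if $x\in A^+$ and $y\in A^-$ both lie in $Z_1\setminus B$, then $\Phi_q(x)\ne\Phi_q(y)$ for some $\phi_q$;
\item[(ii)] $\dim(Z_t\cap B\cap B_S)\le2d+1-q-t-|S|$ for all $t$ and all $S\subset\{q+1,\dots,Q_0\}$.
\end{itemize}
For a prescribed term take $B=Z_1\cap B_q$. Then (i) follows from (H1), and (ii) is \eqref{eq:demand} for $S\cup\{q\}$.

For a free term, \eqref{eq:demand} and $\dim K\le d$ give $\dim Z_1\le s-1$. Consider the set
\[
\{(x,y,w)\in Z_t\times Z_1\times(\R^M)^s:\ x\ne y,\ \ell(w_p,x)=\ell(w_p,y)\text{ for all }p\}.
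\]
By (H3) and (F2), its dimension is at most $\dim Z_t+(s-1)+s(M-1)=\dim Z_t-1+sM$. By (F1), for all $w$ outside a nowhere dense set and all $t$, its fibre over $w$ has dimension at most $\dim Z_t-1$. Fix such a $w$ in the projection of $\cO_q$, and replace $\cO_q$ by its slice over $w$. Let $B$ consist of the points of $Z_1$ that have the same feature vector as another point of $Z_1$. Then $Z_t\cap B$ is a projection of the fibre, which gives (ii). Property (i) follows from (F3).

In both cases $\cO_q$ is now a nonempty open subset of $C(J)$. Write
\[
B=\bigcup_{k\ge1}B^k,\qquad Z_1\setminus B=\bigcup_{k\ge1}Y^k
\]
as increasing unions of compact semialgebraic sets. To do so, describe each set as a finite union of systems of polynomial equations and strict inequalities, and replace each ``$>0$'' by ``$\ge1/k$''.

\medskip\noindent\emph{Step 2: a sequence of rounds.} Put $\cO^0_i=\cO_i$. In round $k=1,2,\dots$ we construct functions $h_i^k$, nonempty open sets $\cO_i^k\subset\cO_i^{k-1}$ for $i\ge q$, and a nonnegative $g^k\in C(A)$, such that:
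\begin{itemize}
\item[(iii)] $g^k>t-\epsilon$ on $Z_t\cap(B^k\cup Y^k)$ for every $t$;
\item[(iv)] for all parameters in the sets $\cO^k_i$, the score of $(h_i^k)_i$ exceeds $g^k-\epsilon$ on $A$.
\end{itemize}

\emph{The grid.} Pick $\phi^0\in\cO_q^{k-1}$. A finite set $C$ in the interior of $J$ cuts $J$ into intervals $I$, with midpoints $c_I$. Suppose that they all have length less than $\eta$. Let $\mathcal W$ be the set of points of $K$ at which some feature $u_{qp}$ lies in $C$. The \emph{label} of $x\notin\mathcal W$ is the vector of midpoints of the intervals containing $u_{q1}(x),\dots,u_{qs}(x)$. Call two labels $c,c'$ \emph{equivalent} if $P_q(\phi(c))=P_q(\phi(c'))$ for all $\phi\in C(J)$, where $\phi$ acts entrywise.

Let $\delta>0$ be less than half the shortest length of an interval, and let $v_I$ be heights with $|v_I-\phi^0(c_I)|<\eta$. The associated \emph{staircase} is the continuous function that is affine on $[c-\delta,c+\delta]$ for each $c\in C$ and equals $v_I$ on the rest of each $I$. If $\eta$ is small enough, then for every such $C$:
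\begin{itemize}
\item[(v)] every staircase belongs to $\cO_q^{k-1}$;
\item[(vi)] the label of a point of $Y^k\cap A^+$ is never equivalent to the label of a point of $Y^k\cap A^-$.
\end{itemize}
Here (v) follows from the uniform continuity of $\phi^0$. If (vi) failed for arbitrarily small $\eta$, a subsequence of the offending pairs would converge to points $x\in Y^k\cap A^+$ and $y\in Y^k\cap A^-$. Their labels would converge to the feature vectors of $x$ and $y$. Hence $\Phi_q(x)=\Phi_q(y)$ for every continuous $\phi_q$, contrary to (i).

Fix such an $\eta$. By (F1) with $M=1$, applied to each feature on each $Z_t\cap B_S$, we can choose $C$ avoiding finitely many values so that
\begin{equation}\label{eq:wall}
\dim(Z_t\cap B_S\cap\mathcal W)\le\dim(Z_t\cap B_S)-1\qquad\text{for all }t,S.
\end{equation}
We postpone the choice of $\delta$ and of the heights.

\emph{The later terms.} Put $F=B^k\cup\mathcal W$ and
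\[
Z'_t=Z_{t+1}\cup(Z_t\cap F),\qquad\text{where }Z_{d+2}=\emptyset .
\]
These sets are compact, semialgebraic and nested. They form a demand at stage $q+1$, by \eqref{eq:demand} for $Z_{t+1}$, by (ii) for $Z_t\cap B^k$, and by \eqref{eq:wall} for $Z_t\cap\mathcal W$. The induction hypothesis gives parameters in $\cO_i^{k-1}$ and functions $h_i^k$, for $i>q$, whose score $g'$ exceeds $t-\epsilon$ on $Z'_t$. Since $g'\ge0$, and $Z_t\subset Z'_{t-1}$ for $t\ge2$, we get
\begin{equation}\label{eq:gprime}
g'>t-1-\epsilon\ \text{ on }Z_t,\qquad g'>t-\epsilon\ \text{ on }Z_t\cap F .
\end{equation}

\emph{Term $q$.} The set $E=\bigcup_t\{x\in Z_t:g'(x)\le t-\epsilon\}$ is compact, and it is disjoint from $F$ by \eqref{eq:gprime}. Choose $\delta$ so small that every feature of every point of $E$ is at distance more than $\delta$ from $C$. For a staircase $\phi_q$ and $x\in E$, the value $\Phi_q(x)$ is then $P_q(\phi_q(c))$, where $c$ is the label of $x$. This is an analytic function of the heights, and inequivalent labels give different analytic functions. There are finitely many labels, so we can choose heights for which inequivalent labels give different values. By (vi), the two finite sets $\Phi_q(E\cap Y^k\cap A^\pm)$ are disjoint. Let $h_q^k:\R\to[-1,1]$ be continuous and equal to $\pm1$ on them, and put
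\[
g^k=g'+\tfrac12\big(1+\sigma\cdot(h_q^k\circ\Phi_q)\big).
\]
Let $x\in Z_t\cap(B^k\cup Y^k)$. If $x\notin E$, then already $g'(x)>t-\epsilon$. If $x\in E$, then $x\notin B^k$, so $x\in Y^k$ and the new summand equals $1$. With \eqref{eq:gprime}, this proves (iii). By (v), the chosen staircase lies in $\cO_q^{k-1}$. We obtain (iv) by taking for $\cO^k_i\subset\cO_i^{k-1}$ small neighbourhoods of the chosen parameters.

\medskip\noindent\emph{Step 3: averaging the rounds.} On the compact space $\bigcup_tZ_t\times\{t\}$ define
\[
e^k(x,t)=\max\big(0,\ t-\epsilon-g^k(x)\big).
\]
These functions are continuous and uniformly bounded. Every point of $Z_1$ lies in $B^k\cup Y^k$ for all large $k$, so $e^k\to0$ pointwise by (iii). By dominated convergence, $e^k\to0$ weakly in the Banach space of continuous functions. Mazur's lemma gives convex weights $\alpha_1,\dots,\alpha_L$ with $\sum_k\alpha_ke^k<\epsilon$ everywhere.

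Take any parameters in the sets $\cO_i^L$, and put $h_i=\sum_k\alpha_kh_i^k$. The open sets are nested, so (iv) applies for every $k\le L$. The score is affine in $(h_i)$. On $Z_t$ it therefore exceeds
\[
\sum_k\alpha_kg^k-\epsilon\ \ge\ t-2\epsilon-\sum_k\alpha_ke^k(\cdot,t)\ >\ t-3\epsilon. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
For a pair $A^\pm$ as above, let $\mathcal U(A^+,A^-)\subset\prod_q\Xi_q$ be the set of parameters for which there are continuous $h_q:\R\to[-1,1]$ with
\begin{equation}\label{eq:sign}
\sigma\sum_{q=1}^Qh_q\circ\Phi_q>\tfrac12\quad\text{on }A .
\end{equation}
This set is open. By (H2), the chain $Z_1=\dots=Z_{d+1}=A$ is a demand at stage $1$. The left side of \eqref{eq:sign} equals $2g-(2d+1)$, where $g$ is the score. Lemma~\ref{lem:demand} with $\epsilon=\frac14$ thus shows that $\mathcal U(A^+,A^-)$ is dense.

Consider the countably many disjoint pairs in which each set is the intersection of $K$ with the $\Gamma$-orbit of a finite union of closed rational balls. Any two disjoint invariant compact subsets of $K$ are contained in such a pair. By Baire's theorem we can fix parameters that lie in $\mathcal U(A^+,A^-)$ for all these pairs.

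Let $f$ be invariant with $\|f\|_\infty\le1$. Choose a pair with $\{\pm f\ge\frac12\}\subset A^\pm$, take $h_q$ as in \eqref{eq:sign}, and put $h=\frac1{4Q}\sum_qh_q\circ\Phi_q$. Then $|h|\le\frac14$ on $K$, and $\pm h>\frac1{8Q}$ where $\pm f\ge\frac12$. Hence $\|f-h\|_\infty\le\theta:=1-\frac1{8Q}$. The function $(f-h)/\theta$ is again invariant, so we can iterate. The outer functions added at the $j$-th iteration are bounded by $\theta^{j-1}/(4Q)$. Their sums converge uniformly to the required $\psi_q$.
\end{proof}

\begin{remark}\label{rem:one}
If every $P_q$ is linear with positive coefficients, adding constants to the $\phi_q$ makes the compact sets $\Phi_q(K)$ pairwise disjoint. A single outer function then serves all terms, as in \cite{lorentz}.
\end{remark}

\subsection{Permutation invariance}
The first question left open in \cite{gkst} has a positive answer.

\begin{theorem}\label{th:perm}
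There are continuous $\phi_1,\dots,\phi_{2m+1}$ such that every continuous symmetric $f$ on $[0,1]^m$ can be written, with a continuous $\psi$, as
\[
f(x_1,\dots,x_m)=\sum_{q=1}^{2m+1}\psi\Big(\sum_{p=1}^m\phi_q(x_p)\Big).
\]
For $m\ge2$ the number of terms is optimal.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{th:general} and Remark~\ref{rem:one} with $K=[0,1]^m$, $\Gamma=S_m$, $d=m$, $Q_0=Q$, $u_{qp}=x_p$, $P_q(z)=\sum_pz_p$ and $B_q=\emptyset$. If two points lie in different orbits, some number occurs in them with different multiplicities. A function equal to $1$ at that number and $0$ at their other entries verifies (H1).

Every continuous function on a product of $m$ disjoint closed intervals extends to a symmetric one. Optimality therefore follows from Theorem~\ref{th:stern}.
\end{proof}

\subsection{\texorpdfstring{$O(n)$}{O(n)} and Lorentz invariance}
Let $\mathcal K$ be the compact semialgebraic set of real symmetric $m\times m$ matrices of rank at most $n$ with entries in $[-R,R]$. Let $T_q$ be the unipotent matrix with $y_i^q=\sum_k(T_q)_{ik}x_k$, and let $W_q$ consist of its first $n$ rows. The features \eqref{eq:feat} are entries of $T_qGT_q^T$, so they are linear functions of $G\in\mathcal K$. Put
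\[
B_q=\{G\in\mathcal K:\ \rank W_qG<\rank G\}.
\]
The three lemmas we need about these objects are proved in Section~\ref{sec:map}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lem:gram}, it suffices to represent all of $C(\mathcal K)$. We apply Theorem~\ref{th:general} with $K=\mathcal K$, $d=D$, trivial $\Gamma$, the features \eqref{eq:feat}, and $P_q(z)=\sum_p2^pz_p$. Lemma~\ref{lem:inj} and (F3) give (H1). Lemma~\ref{lem:wr} gives (H2) and $\dim\mathcal K\le D$.

For (v1), take $Q_0=2D+1$. For (v2), take $Q_0=D+1$ and $\ell(w,G)=w^TGw$. A symmetric matrix is determined by its quadratic form, so (H3) holds. Moreover $\ell(w,G(X))=\ip zz$ for $z=\sum_kw_kx_k$. The free terms have widths $D,D-1,\dots,1$, so the total is $D(D+1)+\frac12D(D+1)$. In both cases Remark~\ref{rem:one} gives a single $\psi$.
\end{proof}

\subsection{\texorpdfstring{$O(n)$}{O(n)} and permutation invariance}
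The second question in \cite{gkst} concerns the formula $\sum_q\psi_q\big(\sum_{i,j}\phi_q(\ip{x_i}{x_j})\big)$. Classical homometric sets \cite{patterson} show that it is not universal for $O(n)\times S_m$ when $n\ge2$ and $m\ge4$, whatever the number of terms.

Indeed, take the vertices $\{0,1,3,4\}$ and $\{0,1,2,5\}$ of a small regular octagon centred at the origin, and pad both lists with zero vectors. Both have cyclic distances $1,1,2,3,3,4$, so the formula takes the same value on them. Only the second has three consecutive vertices, so they lie in different orbits. The distance to one of these orbits is a continuous invariant function that the formula cannot represent.

\begin{tcolorbox}[title={Joint invariance}]
\begin{theorem}\label{th:joint}
There are continuous $\phi_1,\dots,\phi_{2D+1}$ such that every continuous $O(a,b)\times S_m$-invariant $f$ can be written on $\Omega$, with continuous $\psi_q$, as
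\[
f(X)=\sum_{q=1}^{2D+1}\psi_q\Bigg(\sum_{i_1,\dots,i_n=1}^m\exp\bigg(\sum_{i_0=1}^m\exp\Big(\sum_{\alpha,\beta=0}^n2^{(n+1)\alpha+\beta}\phi_q(\ip{x_{i_\alpha}}{x_{i_\beta}})\Big)\bigg)\Bigg).
\]
\end{theorem}
\end{tcolorbox}
\begin{proof}
Use Lemma~\ref{lem:gram}, and Theorem~\ref{th:general} with $K=\mathcal K$, $\Gamma=S_m$, $d=D$, $Q_0=Q$, $B_q=\emptyset$, and the entries of $G$ as features. The argument of $\psi_q$ has the form \eqref{eq:Phi} and is invariant. It remains to check separation in (H1).

For $I=(i_1,\dots,i_n)$, let $\mathcal M_I(G)$ be the multiset, over $i_0$, of the matrices $(G_{i_\alpha i_\beta})_{\alpha,\beta=0}^n$. Let $\mathcal M(G)$ be the multiset of all the $\mathcal M_I(G)$. Suppose that $\Phi_q(G)=\Phi_q(G')$ for every $\phi_q$.

We first show that $\mathcal M(G)=\mathcal M(G')$. Let $\phi$ take positive, rationally independent values on the distinct entries of $G$ and $G'$. The innermost sum, computed with $\phi$, is then a positive number $L_{i_0,I}$ that determines the matrix $(G_{i_\alpha i_\beta})$. With $\phi_q=\tau\phi$ we have
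\[
\Phi_q(G)=\sum_Ie^{E_I(\tau)},\qquad E_I(\tau)=\sum_{i_0}e^{\tau L_{i_0,I}},
\]
and likewise for $G'$. If two functions $E_I$ come from different multisets, their difference tends to $+\infty$ or $-\infty$ as $\tau\to\infty$. So if $\mathcal M(G)\ne\mathcal M(G')$, then after collecting equal summands in $\Phi_q(G)-\Phi_q(G')$, one summand with nonzero coefficient dominates the others. The difference would be nonzero for large $\tau$, a contradiction.

Now assume, without loss of generality, that $\rank G\ge\rank G'$. A symmetric matrix of rank $r$ has a nonsingular principal submatrix of order $r$. Hence there is an $I$ with $\rank G_{II}=\rank G$. Choose $I'$ with $\mathcal M_{I'}(G')=\mathcal M_I(G)$. Then $G'_{I'I'}=G_{II}$, so also $\rank G'_{I'I'}=\rank G'$. Moreover, the $m\times n$ matrices $G_{\bullet I}$ and $G'_{\bullet I'}$ agree up to a permutation of rows.

The columns of $G_{\bullet I}$ span $\im G$, so $G=G_{\bullet I}H$ for some matrix $H$. Taking the rows $I$ and transposing gives $G_{\bullet I}=H^TG_{II}$. With $\dagger$ denoting the pseudo-inverse, it follows that
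\[
G=H^TG_{II}H=G_{\bullet I}\,G_{II}^\dagger\,G_{\bullet I}^T .
\]
The same holds for $G'$ and $I'$. Thus $G$ and $G'$ lie in the same $S_m$-orbit.
\end{proof}

Each term needs $\binom{m+1}2$ evaluations of $\phi_q$ and $O(n^2m^{n+1})$ further operations.

\subsection{\texorpdfstring{$O(n)$}{O(n)} equivariance}
In the Euclidean case, put $\Sigma=X^TX$ and $\hat x_k=(\Sigma^\dagger)^{1/2}x_k$.

\begin{corollary}\label{cor:eq}
Every continuous $O(n)$-equivariant $f:\R^{m\times n}\to\R^n$ equals $\sum_{k=1}^mc_k(X)\hat x_k$ on $\Omega$, where the $c_k$ have the form \eqref{eq:v2} and differ only in their outer functions.
\end{corollary}
\begin{proof}
The reflection in the span of the $x_k$ fixes $X$, so $f(X)$ lies in that span. The matrix $\sum_k\hat x_k\hat x_k^T$ is the orthogonal projection onto the span. Hence $f=\sum_kc_k\hat x_k$ with the invariant coefficients $c_k=\ip{f}{\hat x_k}$.

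It remains to show that $c=(c_k)$ is continuous. Write $X=U\Sigma^{1/2}$ with $U^TU=I_n$. For every such $U$ we have $c(X)=X(\Sigma^\dagger)^{1/2}f(X)=Uf(X)$. If $X_j\to X$, every subsequence has a further subsequence along which the factors $U_j$ converge, and the limit is a valid factor for $X$. Therefore $c(X_j)\to c(X)$, and Theorem~\ref{th:main} applies.
\end{proof}

The vectors $\hat x_k$ cannot be replaced by $x_k$. For $m=n=1$, the odd function $x^{1/3}$ is not a continuous multiple of $x$.

\subsection{Other compact groups}
\begin{corollary}\label{cor:compact}
Let a compact group act orthogonally on a closed Euclidean ball centred at the origin, with orbit space of dimension $d$. There are invariant polynomials $u_{qp}$ and continuous $\phi_q$ such that every continuous invariant function on the ball equals $\sum_{q=1}^{2d+1}\psi\big(\sum_{p=1}^{s_q}2^p\phi_q(u_{qp})\big)$ for some continuous $\psi$, where $s_q=\min(d+1,2d+2-q)$.
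\end{corollary}
\begin{proof}
The ring of invariant polynomials of a compact linear group is finitely generated and separates orbits. Its generators therefore identify the orbit space with a compact semialgebraic set $K$ of dimension $d$. Apply Theorem~\ref{th:general} with $Q_0=0$ and $\ell(w,x)=w^Tx$, and then Remark~\ref{rem:one}.
\end{proof}

\subsection{Mapping invariant features}\label{sec:map}
The first lemma is the minimal vector argument of \cite{kn,rs}. We include it because, in indefinite signature, the Gram matrix does not separate all orbits.

\begin{lemma}\label{lem:gram}
If $f$ is continuous and $O(a,b)$-invariant, then $f=\tilde f\circ G$ on $\Omega$ for some $\tilde f\in C(\mathcal K)$. If $f$ is also $S_m$-invariant, $\tilde f$ can be chosen $S_m$-invariant.
\end{lemma}
\begin{proof}
Split $X=(X_+,X_-)$ into its first $a$ and last $b$ columns. Call $X$ \emph{balanced} if $X_-^TX_+=0$. The closure of an orbit is invariant, both $f$ and $G$ are constant on it, and it contains a point $X$ of least Frobenius norm. For every $a\times b$ matrix $M$, the matrix $H=\left(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right)$ generates a subgroup of $O(a,b)$. Minimality gives
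\[
0=\tfrac{d}{dt}\|Xe^{tH}\|_F^2\big|_{t=0}=4\tr(X_-^TX_+M),
\]
so $X$ is balanced.

For balanced $X$, the matrices $X_+X_+^T$ and $X_-X_-^T$ have orthogonal images. They are therefore the positive and negative parts of $G(X)$. It follows that $G(X)$ determines a balanced $X$ up to $O(a)\times O(b)$, and that $\|X\|_F^2=\tr|G(X)|$. Thus $f=\tilde f\circ G$ for some function $\tilde f$, and the balanced points of $\Omega$ form a compact set that $G$ maps onto $G(\Omega)$. This restriction of $G$ is a quotient map, so $\tilde f$ is continuous on the compact set $G(\Omega)$. Extend it to $\mathcal K$ by Tietze's theorem, and average over $S_m$ for the last statement.
\end{proof}

\begin{lemma}\label{lem:inj}
The map $(u_{q1},\dots,u_{qD})$ is injective on $\mathcal K\setminus B_q$.
\end{lemma}
\begin{proof}
By symmetry, the features give the first $n$ rows of $T_qGT_q^T$. Since $T_q$ is invertible, they determine $W_qG$. Suppose that $G,G'\notin B_q$ and $W_qG=W_qG'$. Then $\ker G=\ker W_qG=\ker G'$, so the symmetric matrices $G$ and $G'$ have the same image $U$. The map $W_q$ is injective on $U$, and it annihilates $\im(G-G')\subset U$. Hence $G=G'$.
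\end{proof}

\begin{lemma}\label{lem:wr}
For every finite set $S$ of positive integers, $\dim B_S\le D-|S|$, where $B_\emptyset=\mathcal K$.
\end{lemma}
\begin{proof}
The zero matrix lies in no $B_q$, so it suffices to treat the matrices of a fixed rank $r$ with $1\le r\le n$. Identify $v\in\mathbb C^m$ with the polynomial $\sum_kv_kt^{k-1}$. Then $W_qv$ lists its first $n$ Taylor coefficients at $q$.

We follow \cite{eh}. For an $r$-dimensional subspace $U\subset\mathbb C^m$, let $\mathrm{Wr}_U(t)$ be the Wronskian of a basis. It is a nonzero polynomial, defined up to a scalar. A basis with distinct degrees shows that
\[
\deg\mathrm{Wr}_U\le\sum_{i=1}^r(m-i)-\binom r2=r(m-r).
\]
By the Cauchy--Binet formula, $H_t=\{U:\mathrm{Wr}_U(t)=0\}$ is a hyperplane section of the complex Grassmannian in its Pl\"ucker embedding. By the degree bound, no $U$ lies in $H_t$ for more than $r(m-r)$ values of $t$. Suppose that $\bigcap_{q\in S}H_q$ is nonempty, of complex dimension $e$. Being projective, it meets the intersection of any $e$ further hyperplanes. Hence $|S|+e\le r(m-r)$. Its real points therefore have dimension at most $r(m-r)-|S|$.

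If $G\in B_q$ has rank $r$, then $\im G$ contains a nonzero polynomial that vanishes at $q$ to order at least $n\ge r$. So the complexification of $\im G$ lies in $H_q$. The symmetric matrices with a given $r$-dimensional image form a set of dimension $r(r+1)/2$. Apply (F2) to the map sending $G$ to the orthogonal projection onto its image. The rank-$r$ part of $B_S$ then has dimension at most
\[
r(m-r)-|S|+\frac{r(r+1)}2=rm-\binom r2-|S|\le D-|S| ,
\]
since $rm-\binom r2$ is nondecreasing in $r$ for $r\le m$.
\end{proof}

\section{Complexity}
We use Sternfeld's theorem and a standard duality.

\begin{theorem}[\cite{sternfeld}]\label{th:stern}
Let $Z$ be a compact metric space of covering dimension $d\ge2$, and let $\Phi_1,\dots,\Phi_Q\in C(Z)$. If every $f\in C(Z)$ equals $\sum_q\psi_q\circ\Phi_q$ for some continuous $\psi_q$, then $Q\ge2d+1$.
\end{theorem}

A bounded operator between Banach spaces is onto exactly when its adjoint is bounded below. So, for finitely many continuous maps $F_q$ from $Z$ to Euclidean spaces, the sums $\sum_qh_q\circ F_q$ with continuous $h_q$ exhaust $C(Z)$ if and only if there is $c>0$ with
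\begin{equation}\label{eq:dual}
\sum_q\|(F_q)_*\mu\|\ge c\|\mu\|\qquad\text{for all finite signed measures $\mu$ on $Z$}.
\end{equation}
Here $\|\cdot\|$ denotes total variation.

\begin{tcolorbox}[title={Lower bounds}]
\begin{theorem}\label{th:lower}
Let $D\ge2$. There is a compact set $Z\subset\Omega$, on which $x_1,\dots,x_n$ span $\R^n$, with the following property. Suppose that $\Phi_1,\dots,\Phi_Q$ are continuous, and that every continuous $O(a,b)\times S_m$-invariant function equals $\sum_q\psi_q\circ\Phi_q$ on $Z$ for some continuous $\psi_q$. Then:
\begin{itemize}
\item[\textup{(a)}] $Q\ge2D+1$.
\item[\textup{(b)}] If each $\Phi_q$ is a continuous function of $s_q$ features that are $C^1$ in $X$, then $\max_qs_q\ge D$.
\item[\textup{(c)}] If $D\ge3$ and each $\Phi_q$ is a sum of $s_q$ continuous univariate functions of features $\ip{x_i}{x_j}$ with $j\le n$, then $\sum_qs_q\ge D(2D-1)$.
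\end{itemize}
\end{theorem}
\end{tcolorbox}

The hypothesis holds in particular for any formula that represents all continuous $O(a,b)$-invariant functions. Part (a) therefore shows that both Theorem~\ref{th:main} and Theorem~\ref{th:joint} have the least possible number of terms.

\begin{proof}
Consider the matrices $X$ with $X_{ij}=0$ for $j>i$ and with positive diagonal. For $j\le\min(i,n)$ we have $G_{ij}=\sum_{l\le j}\Lambda_{ll}X_{il}X_{jl}$. These $D$ equations can be solved smoothly for $X$, one column at a time, as in the Cholesky factorization. The $D$ entries $G_{ij}$ are thus smooth coordinates $t_1,\dots,t_D$ on this family.

Let $Z\subset\Omega$ be a small closed cube in these coordinates on which $G_{11},\dots,G_{mm}$ have pairwise disjoint ranges. Then $G$ is injective on $Z$, and the images of $G(Z)$ under distinct permutations are disjoint. By Tietze's theorem and averaging over $S_m$, every continuous function on $Z$ extends to a continuous $O(a,b)\times S_m$-invariant function. So the sums $\sum_q\psi_q\circ\Phi_q$ exhaust $C(Z)$.

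(a) This now follows from Theorem~\ref{th:stern}.

(b) This is Kaufman's theorem \cite{kaufman}, and we include a short proof. Suppose that every feature map $F_q:Z\to\R^{s_q}$ has $s_q<D$. Pick an interior point $t^0$ near which all the $F_q$ have constant rank. Pick a vector $\xi$ that is not orthogonal to any of the nonzero spaces $\ker dF_q(t^0)$. By the constant rank theorem, for each $q$ there are $C^1$ coordinates $(r,v)$ near $t^0$, with $r=\xi\cdot t$, in which $F_q$ depends only on $v$.

Let $\beta\ge0$ be continuous, nonzero and supported near $t^0$, and put $\mu_\tau=\cos(\tau\,\xi\cdot t)\beta(t)\,dt$. Let $\beta_q$ be the density of $\beta\,dt$ in the coordinates $(r,v)$. The Riemann--Lebesgue lemma and dominated convergence give
\[
\|(F_q)_*\mu_\tau\|\le\int\Big|\int\cos(\tau r)\beta_q(r,v)\,dr\Big|\,dv\longrightarrow0\qquad(\tau\to\infty).
\]
On the other hand, $\|\mu_\tau\|\ge\int\cos^2(\tau\,\xi\cdot t)\beta\,dt\to\frac12\int\beta\,dt>0$. This contradicts \eqref{eq:dual}.

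(c) The features are the coordinates $t_p$. It suffices to show that each of them occurs in at least $2D-1$ terms. Suppose that $t_p$ occurs only in the terms $q\in T$, where $|T|\le2D-2$. For $q\in T$ write $\Phi_q=\phi_{qp}(t_p)+\Phi'_q$, where $\Phi'_q$ is a function on the $(D-1)$-dimensional cube $Z'$ of the other coordinates. By Theorem~\ref{th:stern}, the $\Phi'_q$ do not represent all of $C(Z')$. By \eqref{eq:dual}, for every $\epsilon>0$ there is then a measure $\nu$ on $Z'$ with $\|\nu\|=1$ and $\sum_{q\in T}\|(\Phi'_q)_*\nu\|<\epsilon$.

Take two distinct values $t',t''$ of $t_p$ and put $\mu=(\delta_{t'}-\delta_{t''})\otimes\nu$, so that $\|\mu\|=2$. For $q\notin T$ we have $(\Phi_q)_*\mu=0$. For $q\in T$, the measure $(\Phi_q)_*\mu$ is a difference of two translates of $(\Phi'_q)_*\nu$. Hence $\sum_q\|(\Phi_q)_*\mu\|<2\epsilon$. Since $\epsilon$ is arbitrary, this contradicts \eqref{eq:dual}.
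\end{proof}

\end{document}
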